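# The adaptivity of succinct and precise explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc, Lange, and Tan showed that polynomially many queries to a blackbox model of average certificate complexity $k$ suffice to explain most of its predictions by precise certificates of size $\mathrm{poly}(k)$. Their algorithm waits for one batch of answers per feature. We ask how far this sequential dependence can be reduced.

For algorithms that submit a single batch, we show that the query complexity is $2^{\tilde\Theta(\sqrt k)}$, up to a polynomial in the dimension. We then prove a hierarchy theorem. For every constant $r$, there are models that can be explained with polynomially many queries in $r+1$ rounds but need $\exp(\tilde\Omega(k^{1/(r+2)}))$ queries in $r$ rounds. Moreover, every polynomial-query algorithm needs $\Omega(\log k)$ rounds. The lower bounds are unconditional. They hold for decision trees of depth $k$, even if the certificate may contain half of all features and have error $0.49$.

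## 1 Introduction

An algorithm that explains a prediction $f(x)$ of a blackbox model must evaluate $f$ on other inputs. Large batches of inputs can be evaluated in parallel, so the latency of an explanation is governed by the number of batches. Some widely used methods, such as LIME [RSG16] and KernelSHAP [LL17], need only one. Methods that search for *certificates* [RSG18, BLT21] choose each batch after seeing the answers to the last. We study whether they have to.

**Definition 1 (Certificates).** Let $f:\{\pm1\}^d\to\{\pm1\}$. A set $S\subseteq[d]$ is an *$\varepsilon$-error certificate* for $x$ if $\Pr_z[f(z)\ne f(x)\mid z_S=x_S]\le\varepsilon$, where $z$ is uniform. The *average certificate complexity* $\mathcal C(f)$ is the expected size of the smallest $0$-error certificate for a uniform $x$.

**Definition 2 (Rounds).** An *$r$-round algorithm* receives $x$ and submits $r$ batches of queries to $f$. Each batch may depend on $x$, on random coins, and on the answers to earlier batches.

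Blanc, Lange, and Tan [BLT21] proved that if $\mathcal C(f)\le k$, then $\mathrm{poly}(d,k,1/\varepsilon,1/\delta)$ queries suffice for the following guarantee:

> $(\star)$ With probability at least $1-\delta$ over a uniform $x$ and the coins, the output is an $\varepsilon$-error certificate for $x$ of size $\mathrm{poly}(k,1/\varepsilon,1/\delta)$.

Their algorithm uses $\mathrm{poly}(k,1/\varepsilon,1/\delta)$ rounds.

**Our main results.** Our lower bounds rule out much weaker guarantees than $(\star)$. Say that an algorithm *fails on $f$* if its probability of returning a $0.49$-error certificate of size at most $d/2$ is $o(1)$. The probability is over a uniform $x$ and the coins, and $o(1)$ refers to $k\to\infty$. Below, $c>0$ is an absolute constant. Note that a decision tree $f$ of depth $k$ has $\mathcal C(f)\le k$.

We first determine the cost of removing adaptivity altogether.

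**Theorem 1 (One round).**

(a) Let $d\ge k^3$. Every one-round algorithm that makes at most $2^{c\sqrt k/\log k}$ queries fails on some decision tree of depth $k$.

(b) For constant $\varepsilon$ and $\delta$, there is a one-round algorithm that achieves $(\star)$ for every $f$ with $\mathcal C(f)\le k$. Its time and query complexity is $\mathrm{poly}(d)\cdot2^{O(\sqrt k\log^{5/2}k)}$.

Next we show that each additional round helps. A *$0$-stage tree* is a constant. An *$(r+1)$-stage tree* reads a fixed set of features and continues with an $r$-stage tree determined by their values. Its *depth* is the largest number of features read on any input.

**Theorem 2 (Round hierarchy).** Consider $(r+1)$-stage trees of depth $k$, where $1\le r\le k$.

(a) An $(r+1)$-round algorithm achieves $(\star)$ on all of them in time $\mathrm{poly}(d,k,1/\varepsilon,1/\delta)$.

(b) Let $d\ge k^3$. Every $r$-round algorithm that makes $q$ queries fails on one of them, provided that either

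- $k^{1/(r+2)}\ge\log^3k$ and $q\le\exp\big(c\,k^{1/(r+2)}/\log k\big)$, or
- $r\le c\log k$ and $q\le k^{c(\log k)/r}$.

Taking $d$ to be a large enough power of $k$ gives the following.

**Corollary 3.** For constant $\varepsilon,\delta\le0.49$, achieving $(\star)$ with $\mathrm{poly}(d,k)$ queries requires $\Omega(\log k)$ rounds. With quasipolynomially many queries, it requires $\Omega(\log k/\log\log k)$ rounds.

### 1.1 Prior work on certificate finding and adaptivity

**Certificate finding.** Work following [BLT21] has studied $0$-error certificates for worst-case instances. For monotone functions, $\Theta(k\log d)$ queries are necessary and sufficient, while general functions require $\Omega(2^k)$ [BKLT22, GM22]. Here $k$ is the worst-case certificate complexity. The problem has also been studied with an NP oracle [BKL+23].

These lower bounds hold for fully adaptive algorithms, and the exponential one cannot extend to the setting of $(\star)$. We know of no earlier lower bound on rounds in that setting. The natural one-round upper bound, for constant $\varepsilon$ and $\delta$, is $d^{O(k)}$ queries, obtained by learning $f$ with the low-degree algorithm [LMN93].

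**Adaptivity in other problems.** Round lower bounds are known for convex optimization [Nem94], submodular maximization [BS18], and property testing [CG18]. The proof of Theorem 2 follows a pattern familiar from the first two, in which each round uncovers one more layer of a random instance.

**Tolerant junta testing.** The closest techniques come from non-adaptive tolerant junta testing, whose query complexity is also $2^{\tilde\Theta(\sqrt k)}$. The lower bounds [PRW22, CDL+24] use hidden variables to select a random subfunction, so that queries reaching the same subfunction lie in a small ball. We borrow this idea.

The upper bound of Nadimpalli and Patel [NP24] estimates conditional means using the flat polynomials of approximate inclusion–exclusion [LN90] and noise that avoids a given set. We use both tools. For Fourier tails $e^{-\eta\ell}$, their estimator [NP24, Lemma 17] has degree about $1/\eta$, which would give only $2^{\tilde O(k)}$ queries here. Ours has degree about $1/\sqrt\eta$.

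### 1.2 Our approach and techniques

- *Hidden majorities.* A majority of parities of hidden features rarely changes under small perturbations, so these perturbations reveal nothing about it. We place such majorities below a key that large perturbations destroy. Nesting this construction at geometrically separated scales forces one round per scale.

- *Certificates that leave the path of $x$.* An approximate certificate need not contain the features that the model reads on $x$. By fixing only some inputs of a majority, it can steer random completions into another branch. We must therefore hide every branch that a certificate could use. The proof of Theorem 2 shows that the algorithm cannot find *any* noticeably biased subcube of codimension at most $d/2$.

- *Simulating a greedy tree from one batch.* We run an influence-based greedy algorithm on a slightly noisy copy of $x$. The statistics that it needs then have exponentially decaying Fourier tails. A low-pass filter makes the decay fast enough for Chebyshev extrapolation, so a single batch supplies the statistics for every step.

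### 1.3 Discussion of broader context: perturbation methods and implicit learning

Theorem 1(a) applies to every method that fixes its perturbations of $x$ before evaluating the model. With polynomially many perturbations, no choice of sampling distribution and no post-processing can achieve $(\star)$.

The results also limit *implicit learning*, the task introduced in [BLT21] of navigating a surrogate decision tree without building it. Most paths of an accurate surrogate are precise certificates. Our lower bounds therefore apply to computing the path of $x$ in any accurate surrogate of depth at most $d/2$, whatever its splitting rule.

### 1.4 Preliminaries

Inputs are uniform unless stated otherwise, and $\log$ has base two. The *bias* of $f$ on a subcube is the absolute value of its mean there. An $\varepsilon$-error certificate defines a subcube of bias at least $1-2\varepsilon$.

**Influence.** Let $\phi_i(z)\in\{0,1\}$ indicate that flipping feature $i$ of $z$ changes $f$. Set $\mathrm{Inf}_i(f)=\mathbb E[\phi_i]$ and $\mathrm{Inf}(f)=\sum_i\mathrm{Inf}_i(f)$. A $0$-error certificate for $z$ contains every $i$ with $\phi_i(z)=1$, so $\mathrm{Inf}(f)\le\mathcal C(f)$.

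For a distribution $\mu$, let $V_\mu(f)=\Pr[f(z)\ne f(z')]$, where $z,z'\sim\mu$ are independent. We omit $\mu$ when it is uniform.

**Fact 4** ([BLT21], using [Smy02]). For every $\alpha>0$, some decision tree of depth $O(\mathcal C(f)^2/\alpha^9)$ disagrees with $f$ on at most an $\alpha$ fraction of inputs.

**Fact 5** (from the two-function inequality of [OSSS05]). Let $\mu$ be a product distribution and $T$ a decision tree. Let $z\sim\mu$, and let $z^{(i)}$ be $z$ with feature $i$ resampled from its marginal. Then
$$V_\mu(f)\le2\Pr[T(z)\ne f(z)]+\sum_i\Pr[T\text{ reads }i\text{ on }z]\cdot\Pr[f(z)\ne f(z^{(i)})].$$

**Stopping processes.** A *stopping process* builds a set $S$ and looks at $x_i$, or at a noisy copy of $x_i$, only after placing $i$ in $S$. Given its history and $x_S$, the remaining features of $x$ are uniform. Hence the expected error of $S$ as a certificate for $x$ is $\mathbb E[V(f')]$, where $f'$ is $f$ restricted by $x_S$.

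By concavity of $p\mapsto2p(1-p)$, continuing the process cannot increase this expectation. By Markov's inequality, expected error at most $\varepsilon\delta$ implies error at most $\varepsilon$ with probability at least $1-\delta$.

## 2 Trees of hidden majorities

Let $n$ be odd and $b$ even. An *$(n,b)$-gadget* $G$ consists of signs $\sigma_a\in\{\pm1\}$ and *addresses* $i_{a,1},\dots,i_{a,b}\in[d]$, for $a\in[n]$. Its *inputs* and its output at $z$ are
$$u_a(z)=\sigma_a\prod_{l=1}^bz_{i_{a,l}},\qquad G(z)=\mathrm{sign}\sum_{a=1}^nu_a(z).$$
Its *margin* at $z$ is $|\sum_au_a(z)|$.

In a random gadget, all signs and addresses are independent and uniform. Because of the signs, for every fixed point $w$ the vector $u(w)$ is uniform and independent of the addresses.

Let $\mathrm{dist}(z,z')$ be the relative Hamming distance from $z$ to the nearer of $z'$ and $-z'$. This satisfies the triangle inequality. The product $u_a(z)u_a(z')$ depends only on the addresses, and since $b$ is even,
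$$\mathbb E[u_a(z)u_a(z')]=(1-2\,\mathrm{dist}(z,z'))^b.\tag{1}$$

**Lemma 6 (Small and large perturbations).** Fix points $w,z,z'$, and condition a random $(n,b)$-gadget on any value of $u(w)$.

(i) If the margin at $w$ is at least $m$, then
$$\Pr[G(z)\ne G(w)]\le\big(2e\,nb\,\mathrm{dist}(z,w)/m\big)^{m/2}.$$

(ii) Let $(\lambda,\nu)$ be either $(\ln(10n),\,2/5)$ or $(2,\,8^{-n})$. If $\mathrm{dist}(z,z')\ge\lambda/b$, then $\Pr[G(z)\ne G(z')]\ge\nu$.

*Proof.* (i) By (1), the inputs differ between $w$ and $z$ independently, each with probability $p\le b\,\mathrm{dist}(z,w)$. The output changes only if at least $j=\lceil m/2\rceil$ of them differ. This has probability at most $\binom njp^j\le(2enp/m)^j$. The claim follows, being trivial when its right side exceeds one.

(ii) By the triangle inequality and symmetry, assume that $\mathrm{dist}(z,w)\ge\lambda/(2b)$. Put $\alpha_a=u_a(z)u_a(w)$ and $\alpha'_a=u_a(z')u_a(w)$. These $n$ pairs are independent. By (1), both $\mathbb E[\alpha_a]$ and $\mathbb E[\alpha_a\alpha'_a]$ lie in $[0,e^{-\lambda}]$, and $\mathbb E[\alpha_a']\ge0$. For signs $s,s'$,
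$$\Pr[\alpha_a=s,\ \alpha'_a=s']=\tfrac14\big(1+s\,\mathbb E[\alpha_a]+s'\,\mathbb E[\alpha'_a]+ss'\,\mathbb E[\alpha_a\alpha'_a]\big).$$

Suppose that $\lambda=\ln(10n)$. Replacing $\alpha_a$ by an independent uniform sign changes the law of the pair by at most $1/(10n)$ in total variation. After all $n$ replacements, the two outputs differ with probability $1/2$. So the original probability is at least $1/2-1/10$.

Suppose that $\lambda=2$. Then $\Pr[\alpha_a=-1,\ \alpha'_a=1]\ge1/8$. If this occurs for all $a$, then $G(z)=-G(w)=-G(z')$. ∎

**The hard models.** Set $L=\lceil\log k\rceil$ and $b=2L$. A *gadget tree* has levels $1,\dots,r+1$, and each node holds a list of independent random gadgets.

At an internal node, the vector of gadget outputs on $z$ is the *key* of $z$. The node has one child for each possible key, and $z$ moves to the corresponding child. The *leaves* form level $r+1$ and hold $(n,b)$-gadgets. The value $f(z)$ is the product of the gadget outputs at the leaf that $z$ reaches.

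Our parameters will ensure that each root-to-leaf path carries at most $k$ addresses. Thus $f$ is an $(r+1)$-stage tree of depth at most $k$.

Given $S\subseteq[d]$, call a gadget at a leaf $v$ *loose* if

- each of its addresses occurs only once along the path to $v$, including $v$ itself, and
- each of its inputs has an address outside $S$.

**Lemma 7 (Undiscovered gadgets remove all bias).** Let $d\ge k^3$, and consider a subcube that fixes a set $S$ of at most $d/2$ features.

(i) The bias of $f$ on the subcube is at most the fraction of its points whose leaf has no loose gadget.

(ii) Suppose that a leaf gadget's addresses are uniform and independent of $S$ and of all other addresses. Then it is loose with probability at least $1-2/k$.

*Proof.* (i) Given a loose gadget at $v$, choose one address outside $S$ from each of its inputs. Flipping these $n$ features preserves the subcube and negates the gadget. It changes no other gadget on the path to $v$. So $f$ sums to zero over the points of the subcube that reach $v$.

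(ii) The first condition fails with probability at most $k^2/d\le1/k$. The second fails with probability at most $n2^{-b}\le1/k$. ∎

## 3 Lower bounds

We fix $x$ and the algorithm's coins, and show that the success probability over a random gadget tree is $o(1)$. The distribution of the tree does not depend on $x$, so averaging yields a single tree on which the algorithm fails.

Both proofs run the algorithm against a *proxy* oracle that never reads the addresses of certain *hidden* gadgets. We show that the proxy almost always gives the true answers, and then apply Lemma 7.

### 3.1 Proof of Theorem 1(a)

For an integer $t$, set
$$m=8t,\qquad n=4m^2+1,\qquad\Lambda=\lceil6e^2n/m\rceil.$$
Use a tree with two levels. The root holds $50t$ gadgets of type $(1,\Lambda b)$, which are signed parities. Each leaf holds $300L$ gadgets of type $(n,b)$. We identify leaves with keys.

A path carries $O(t^2L^2)$ addresses, so we may take $t=\Theta(\sqrt k/L)$. Suppose that the algorithm makes $q\le e^t$ queries. These are fixed points, since there is only one round.

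A sum of $n$ uniform signs takes each value with probability at most $1/\sqrt n$. Hence, at any fixed point,
$$\Pr[\text{margin}\ge m]\ge1-m/\sqrt n\ge1/2.\tag{2}$$

**The proxy.** Call a query $z$ *distant* if $\mathrm{dist}(z,x)\ge3/(\Lambda b)$. Call a leaf gadget *hidden* if its margin at $x$ is at least $m$ and no distant query reaches its leaf. The proxy answers a query $z$ as $f$ does, except that it evaluates hidden gadgets at $x$ instead of $z$.

Let $\mathcal F$ consist of the root gadgets, the vectors $u(x)$ of all leaf gadgets, and the addresses of the leaf gadgets that are not hidden. Then $\mathcal F$ determines the proxy's answers, and hence the set $S$ output in the proxy run. Given $\mathcal F$, the addresses of hidden gadgets are independent and uniform. We may assume that $|S|\le d/2$.

Only non-distant queries meet hidden gadgets. By Lemma 6(i), the probability that the proxy gives any wrong answer is at most
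$$q\cdot300L\cdot\big(6en/(\Lambda m)\big)^{m/2}\le300L\,e^{-3t}=o(1).$$

**Three likely events.** Let $\kappa$ be the key of $x$. For $J\subseteq[50t]$, let $Q_J$ be the set of keys that agree with $\kappa$ outside $J$. Call a leaf *weak* if none of its gadgets has margin at least $m$ at $x$. The following events are determined by $\mathcal F$, and each has probability $1-o(1)$.

1. *The root addresses are distinct.* This fails with probability at most $k^2/d$.

2. *The key of every distant query differs from $\kappa$ in more than $10t$ positions.* By Lemma 6(ii) with $n=1$, each position differs independently with probability at least $2/5$. Hoeffding's inequality bounds the failure probability by $qe^{-4t}$.

3. *For every $J$, less than a $0.01$ fraction of $Q_J$ is weak.* By (2), leaves are weak with probability at most $k^{-300}$, independently of each other and of $\kappa$. A given $J$ of size $j$ therefore fails with probability at most $2^{2^j}k^{-3\cdot2^j}$. There are at most $k^j\le k^{2^j}$ such sets, and $\sum_{j\ge0}(2k^{-2})^{2^j}=o(1)$.

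**Bounding the bias.** Condition on $\mathcal F$, and suppose that all three events hold. Let $J$ index the root gadgets that have an address outside $S$. By the first event, the key of a uniform $z$ with $z_S=x_S$ is uniform on $Q_J$.

A leaf with no hidden gadget is either weak or reached by a distant query. By the second event, $Q_J$ contains no leaf of the latter kind if $|J|\le10t$. Otherwise, such leaves form at most a $q2^{-10t}=o(1)$ fraction of $Q_J$. With the third event, all but a $0.01+o(1)$ fraction of $Q_J$ has a hidden gadget.

By Lemma 7, the bias of $f$ on the subcube is at most $0.01+o(1)+Z$, where $Z\ge0$ and $\mathbb E[Z\mid\mathcal F]\le2/k$. A $0.49$-error certificate requires bias at least $0.02$. By Markov's inequality, this has probability $o(1)$. ∎

### 3.2 Proof of Theorem 2(b)

Now use $r+1$ levels, with $g$ gadgets at every node. For an integer $\Lambda\ge2$, put $b_j=b\Lambda^{r+1-j}$. The root holds $(1,b_1)$-gadgets, and nodes at level $j\ge2$ hold $(n,b_j)$-gadgets. The number of addresses on a path is at most
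$$gb\Lambda^r+2gnb\Lambda^{r-1}.\tag{3}$$

**Lemma 8 (One level per round).** Suppose that (3) is at most $k$ and that $d\ge k^3$. Let $1\le m\le n$ and $1\le h\le g$, and let $(\lambda,\nu)$ be as in Lemma 6(ii). Let $\pi$ be the probability that a sum of $n$ uniform signs has absolute value at least $m$.

If an $r$-round algorithm makes $q$ queries and outputs a subcube of codimension at most $d/2$, then the expected bias of $f$ on that subcube is at most
$$\frac2k+qr\Pr[\mathrm{Bin}(g,\pi)<h]+rq^2(1-\nu)^h+qrg\Big(\frac{2en\lambda}{\Lambda m}\Big)^{m/2}.\tag{4}$$

*Proof.* **The proxy.** The proxy routes the queries down the tree one at a time. The first query routed to a non-root node $v$ becomes its *center* $w_v$. The gadgets of $v$ whose margin at $w_v$ is at least $m$ are *hidden*.

For a query $z$ of round $j$, the proxy evaluates each hidden gadget at a node $v$ of level greater than $j$ at $w_v$. It evaluates all other gadgets at $z$. These values determine the route of $z$ and the answer.

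Let $\mathcal F_j$ consist of:

- all gadgets at levels at most $j$;
- for each deeper node visited in rounds $1,\dots,j$, its center, the vectors $u(w_v)$ of its gadgets, and the addresses of its gadgets that are not hidden.

This is all that the proxy reads in the first $j$ rounds. So $\mathcal F_j$ determines the routes in those rounds and the queries of round $j+1$.

A center is determined before anything at its node is read, and reading $u(w_v)$ reveals nothing about addresses. Therefore, given $\mathcal F_j$, the hidden gadgets at levels greater than $j$ have independent uniform addresses. The gadgets at unvisited nodes of those levels are independent random gadgets.

**Three bad events.**

*$B_1$: some visited non-root node has fewer than $h$ hidden gadgets.* At most $qr$ non-root nodes are visited. On the first visit to each, its number of hidden gadgets has law $\mathrm{Bin}(g,\pi)$. This gives the second term of (4).

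*$B_2$: for some $j\le r$, two queries of rounds $1,\dots,j$ at distance at least $\lambda/b_j$ are routed to the same level-$j$ node and have the same true key there.* Condition on $\mathcal F_{j-1}$, which determines these queries and their level-$j$ nodes. If such a node was not visited before round $j$, then all its $g\ge h$ gadgets are fresh. If it was visited, then either $B_1$ holds or it has $h$ gadgets with independent uniform addresses.

By Lemma 6(ii), each of these gadgets independently separates a given pair with probability at least $\nu$. This includes the root, since the lemma is only stronger for gadgets with one input. So $\Pr[B_2\setminus B_1]$ is at most the third term of (4).

*$B_3$: for some $j\le r$, a query $z$ of round $j$ is routed through a node $v$ of level greater than $j$, with $\mathrm{dist}(z,w_v)<\lambda/b_j$, and a hidden gadget of $v$ has different outputs at $z$ and $w_v$.* Condition on $\mathcal F_j$. The parities at $v$ have length at most $b_j/\Lambda$. Lemma 6(i) and a union bound give the last term of (4).

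**Without bad events, the proxy is truthful.** We show by induction on $j$ that every gadget value used in round $j$ is correct. Let $z$ be a query of round $j$. Its values at levels at most $j$ are correct by definition.

Let $v$ be a deeper node on its route. Then $z$ and $w_v$ were routed to the same node at level $j+1$. Both routes are correct up to that node; for $w_v$, this follows from the induction hypothesis or from the definition of the proxy. So the two queries have the same true key at level $j$.

Since $B_2$ does not occur, $\mathrm{dist}(z,w_v)<\lambda/b_j$. Since $B_3$ does not occur, the values used at $v$ are correct. This completes the induction.

**Bounding the bias.** Condition on $\mathcal F_r$. This determines whether $B_1$ occurs, the subcube output in the proxy run, and the leaf that each input truly reaches. If $B_1$ does not occur, then every leaf, visited or not, has a gadget with independent uniform addresses. Lemma 7 bounds the conditional expected bias by $2/k$. Adding the probability of a bad event gives (4). ∎

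By Markov's inequality, it remains to choose parameters for which (3) is at most $k$ and (4) is $o(1)$.

**The first range.** Take
$$m=8t,\quad n=4m^2+1,\quad g=40t,\quad h=10t,\quad(\lambda,\nu)=(\ln(10n),2/5),\quad\Lambda=\lceil2e^2n\lambda/m\rceil.$$
For $t\le k$ we have $\Lambda=O(tL)$, so (3) is at most $(CtL)^{r+2}$ for an absolute constant $C$. Choose $t=\lfloor k^{1/(r+2)}/(CL)\rfloor$. The hypothesis on $r$ gives $t\ge\log k\ge r$ for large $k$.

By (2), $\pi\ge1/2$, so Hoeffding's inequality gives $\Pr[\mathrm{Bin}(g,\pi)<h]\le e^{-5t}$. Also $(3/5)^{10t}\le e^{-5t}$. For $q\le e^t$, the bound (4) is at most
$$2/k+re^{-4t}+re^{-3t}+40tr\,e^{-3t}=o(1).$$

**The second range.** Let $r\le(\log k)/60$, and let $n$ be the largest odd integer at most $(\log k)/20$. Take
$$m=n,\quad g=2^{5n},\quad h=2^{4n},\quad(\lambda,\nu)=(2,8^{-n}),\quad\Lambda=\lfloor k^{1/(2r)}\rfloor\ge2^{30}.$$
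Then (3) is $O(k^{3/4}L^2)$, which is at most $k$ for large $k$. Suppose that
$$q\le\Lambda^{n/8}=k^{\Theta((\log k)/r)}.$$

Here $\pi=2^{1-n}$, so the Chernoff bound gives $\Pr[\mathrm{Bin}(g,\pi)<h]\le\exp(-2^{4n}/4)$. Also $(1-\nu)^h\le\exp(-2^n)$. Since $2^n=\Omega(k^{1/20})$, the second and third terms of (4) are $o(1)$. The last term is
$$qr\big(2^{10}\cdot4e/\Lambda\big)^{n/2}\le qr\Lambda^{-n/4}\le r\Lambda^{-n/8}=o(1).\qquad∎$$

## 4 Matching algorithms

Throughout this section, $\varepsilon,\delta<1/2$ and $\gamma=\varepsilon\delta$. Each algorithm adds features to its certificate in rounds. We write $f_j$ for $f$ restricted by the values of $x$ on the features chosen in the first $j$ rounds.

### 4.1 Proof of Theorem 2(a)

Let $R=r+1$ and $\tau=\gamma/(4Rk)$. In round $j$, query $O(\tau^{-2}\log(dR/\gamma))$ random points of the current subcube, together with their neighbors in it. This estimates all influences of $f_{j-1}$ to within $\tau/3$, except with probability $\gamma/(4R)$. Add the features whose estimates are at least $2\tau/3$, up to a cap of $3k/\tau$ features.

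This is a stopping process. Since $\mathrm{Inf}(f_{j-1})\le k$, accurate estimates never exceed the cap, and they leave only features of influence less than $\tau$.

Let $e_j$ be the least error with which an $(R-j)$-stage tree of depth $k$ computes $f_j$. Then $e_0=0$. Let $T$ attain $e_{j-1}$, and suppose that the estimates of round $j$ are accurate. Let $U$ be the set of features in the first stage of $T$ that remain unchosen after round $j$.

Resampling the features in $U$ changes $f_{j-1}$ with probability at most $k\tau$. So hardwiring some assignment to $U$ into $T$ gives a tree with error at most $e_{j-1}+k\tau$ against $f_{j-1}$. Restricting the newly chosen features preserves this error in expectation and eliminates the first stage. Hence
$$\mathbb E[e_j]\le\mathbb E[e_{j-1}]+k\tau+\frac\gamma{4R}.$$
It follows that $\mathbb E[V(f_R)]\le2\,\mathbb E[e_R]\le\gamma$. The certificate has size at most $3Rk/\tau$. ∎

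### 4.2 Conditional expectations from a single batch

For $B\subseteq[d]$ and $\theta\ge0$, *noise $\theta$ on $B$* resamples each feature in $B$ independently with probability $1-e^{-\theta}$. The associated operator $P^B_\theta$ multiplies the Fourier character of a set $A$ by $e^{-\theta|A\cap B|}$. Write $P_\theta=P_\theta^{[d]}$, and let $\Pi_S$ average over the features in $\bar S=[d]\setminus S$.

Our goal is to evaluate $\Pi_SP_\eta\phi$ at a point $y$, where $S$ is chosen after the queries have been made. Applying $\Pi_S$ directly would require resampling everything outside $S$. The next lemma replaces this by a very small amount of noise outside $S$.

**Lemma 9 (Filtered extrapolation).** Let $\eta\in(0,1]$, $\xi\in(0,1/4)$ and $N\ge2$. There are an integer $s=O(\eta^{-1/2}\log^{3/2}(1/\xi))$, and explicit rates $\theta_l$ and coefficients $a_{jl}$ with $\sum|a_{jl}|\le(54N)^s$, such that the operators
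$$A_S=\sum_{j=0}^s\sum_{l=0}^{2s}a_{jl}\,P^{\bar S}_{j/N}\,P_{\theta_l}$$
have the following property. Let $\phi:\{\pm1\}^d\to\mathbb R$, and let $S(y)$ be the set of features that some decision tree reads on $y$. Then
$$\mathbb E_y\Big[\big(A_{S(y)}\phi(y)-\Pi_{S(y)}P_\eta\phi(y)\big)^2\Big]\le(2\xi/\eta)^2\,\|\phi\|_2^2.$$

*Proof.* Set $K=\lceil8\ln(1/\xi)/\eta\rceil$ and $s=\lceil\sqrt{8K}\log(2/\xi)\rceil$.

**The filter.** Define $H(\ell)=\Pr[\mathrm{Bin}(2s,e^{-\ell/K})\ge s]$. Union bounds over sets of $s$ trials give
$$H(\ell)\le(4e^{-\ell/K})^s,\qquad1-H(\ell)\le(4\ell/K)^s.$$
Consequently, for all $\ell\ge0$,
$$H(\ell)\max\{1,\ell/(4K)\}^s\le1,\qquad e^{-\eta\ell}(1-H(\ell))\le\xi.\tag{5}$$
For the second inequality, use $1-H(\ell)\le2^{-s}$ when $\ell\le K/8$, and $e^{-\eta\ell}\le\xi$ otherwise.

As a polynomial in $e^{-\ell/K}$, the function $H$ has degree at most $2s$. Its coefficients have absolute sum at most $9^s$.

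**The extrapolating polynomial.** Let $\psi(p)=N(1-e^{-p/N})$, so that $\psi(0)=0$ and $1/2\le\psi(p)\le p$ for $p\ge1$. With $T_s$ the Chebyshev polynomial of degree $s$, define
$$Q(p)=T_s\Big(1+\frac{1-2\psi(p)}{16K}\Big)\Big/\,T_s\Big(1+\frac1{16K}\Big).$$
Then $Q(0)=1$. The denominator is at least $\frac12(1+1/\sqrt{8K})^s\ge1/\xi$.

For $1\le p\le\ell$, the argument in the numerator lies in $[-\ell/(8K),1]$. We have $|T_s(v)|\le1$ for $|v|\le1$, and $|T_s(v)|\le(2|v|)^s$ otherwise. Thus
$$|Q(p)|\le\xi\max\{1,\ell/(4K)\}^s\qquad(1\le p\le\ell).\tag{6}$$

The coefficients of $T_s$ have absolute sum at most $3^s$. So $Q$ is a polynomial of degree $s$ in $e^{-p/N}$ whose coefficients have absolute sum at most $(6N)^s$.

**The operator.** Let $A_S$ multiply the character of $A$ by
$$Q(|A\setminus S|)\,H(|A|)\,e^{-\eta|A|}.$$
Expanding $Q$ and $H$ gives the stated form, with $\theta_l=\eta+l/K$.

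Let $\phi^{=\ell}$ be the level-$\ell$ part of $\phi$, and put
$$F_\ell=H(\ell)e^{-\eta\ell}\phi^{=\ell},\qquad F=\sum_\ell F_\ell.$$
These functions do not depend on $S$. If $Q_S$ multiplies the character of $A$ by $Q(|A\setminus S|)$, then
$$A_S\phi-\Pi_SP_\eta\phi=\sum_{\ell\ge1}(Q_S-\Pi_S)F_\ell+\Pi_S(F-P_\eta\phi).$$

We bound the $L_2$ norm of each term with $S=S(y)$. On a leaf of the decision tree, $S$ is fixed and $F_\ell$ restricts to a function of degree at most $\ell$. The operator $Q_S-\Pi_S$ kills the constant part of this restriction and multiplies its level-$p$ part by $Q(p)$.

Apply (6) on each leaf, sum the squared norms over the leaves, and use (5). This bounds the norm of the $\ell$th term by $\xi e^{-\eta\ell}\|\phi\|_2$. These bounds sum to at most $(\xi/\eta)\|\phi\|_2$.

The last term is the conditional expectation of $F-P_\eta\phi$ given the leaf. By (5), its norm is at most $\xi\|\phi\|_2$. The triangle inequality completes the proof. ∎

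**Lemma 10 (One batch serves every set).** Given $y$, one batch of $\mathrm{poly}(d)\cdot N^{O(s)}$ queries to $f$ yields estimates $\hat I_i(S)$ with the following property. With probability at least $1-\xi$,
$$|\hat I_i(S)-A_S\phi_i(y)|\le\xi\qquad\text{for all }i\in[d]\text{ and all }|S|\le N.$$
Each estimate can be computed in time $\mathrm{poly}(d)\cdot N^{O(s)}$.

*Proof.* For each pair $(j,l)$, draw a set $B_{jl}$ containing each feature independently with probability $1-e^{-j/N}$. Obtain $z_{jl}$ from $y$ by resampling $B_{jl}$ and then applying noise $\theta_l$ to all features. Query $z_{jl}$ and its $d$ neighbors.

For $|S|\le N$, the random variable
$$\sum_{j,l}a_{jl}\,e^{j|S|/N}\,\mathbf 1[B_{jl}\cap S=\emptyset]\,\phi_i(z_{jl})$$
has mean $A_S\phi_i(y)$ and absolute value at most $(54eN)^s$. Let $\hat I_i(S)$ be its average over independent repetitions.

There are at most $(d+1)^{N+1}$ pairs $(i,S)$. By Hoeffding's inequality and a union bound, $O\big((54eN)^{2s}\xi^{-2}N\log(2d/\xi)\big)$ repetitions suffice. The stated bounds follow because $1/\xi\le2^s$. ∎

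### 4.3 Proof of Theorem 1(b)

We prove a tradeoff whose case $r=1$ is Theorem 1(b).

**Theorem 11.** For $1\le r\le k/\gamma$, there is an $r$-round algorithm that achieves $(\star)$ for every $f$ with $\mathcal C(f)\le k$. Its time and query complexity is
$$\mathrm{poly}(d)\cdot\exp\Big(O\Big(\sqrt{k/(r\gamma)}\,\log^{5/2}(k/\gamma)\Big)\Big).$$

*Proof.* By Fact 4, some tree $T$ of depth at most $D=O(k^2/\gamma^9)$ has error at most $\gamma/8$ against $f$. Set
$$\eta=\frac{\gamma r}{8k},\qquad\tau=\frac\gamma{4D},\qquad N=\Big\lceil\frac1{\eta\tau}\Big\rceil,\qquad\xi=(\gamma/k)^C,$$
where $C$ is a sufficiently large constant. In round $j$, the algorithm runs the following procedure on $f_{j-1}$ and the unchosen features of $x$.

> **Phase$(f,x)$**
>
> 1. Obtain $y$ by applying noise $\eta$ to $x$.
> 2. Submit the batch of Lemma 10 for $y$.
> 3. Set $S=\emptyset$, and repeat at most $N$ times:
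>    - Draw a fresh threshold $\tau'$ uniformly from $[\tau,2\tau]$.
>    - Add to $S$ the least $i\notin S$ with $\hat I_i(S)\ge\tau'$. If there is none, leave the loop.
> 4. Add $S$ to the certificate.

The certificate has size at most $rN=\mathrm{poly}(k/\gamma)$. Lemmas 9 and 10 give the complexity bound. It remains to bound the expected error by $\gamma$.

**The ideal run.** First suppose that each estimate $\hat I_i(S)$ is replaced by
$$I_i(S)=\Pi_SP_\eta\phi_i(y)=\mathbb E[\phi_i(x)\mid y_S].$$
The algorithm is then a stopping process. As in [BLT20], we use total influence as a potential. Let
$$\Gamma_j=\mathbb E[\mathrm{Inf}(f_{j-1})]-\mathbb E[\mathrm{Inf}(f_j)]=\mathbb E\sum_{i\in S}\phi_i(x),$$
where $S$ is the set chosen in phase $j$. Then $\Gamma_j\ge0$ and $\sum_j\Gamma_j\le k$.

When a feature $i$ is added, the conditional expectation of $\phi_i(x)$ is at least $\tau$. Hence $\tau\,\mathbb E|S|\le\Gamma_j$, and
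$$\Pr[|S|=N]\le\frac{\Gamma_j}{N\tau}\le\eta\Gamma_j.$$
If $|S|<N$, then $I_i(S)\le2\tau$ for every unchosen feature $i$ at the end of the phase.

Let $\mu$ be the law of $x$ given the earlier phases, the thresholds, and $(S,y_S)$. This is a product distribution. Resampling feature $i$ changes its value with probability at most $\eta$ if $i\in S$, and with probability $1/2$ if $i$ is unchosen. Also, $\phi_i$ does not depend on feature $i$. When $|S|<N$, Fact 5 therefore gives
$$V_\mu(f)\le2\Pr_\mu[T\ne f]+\eta\sum_{i\in S}I_i(S)+D\tau.$$

Revealing $x_S$ cannot increase the expectation of $V_\mu(f)$. Taking expectations and allowing for the event $|S|=N$, we obtain
$$\mathbb E[V(f_j)]\le\gamma/4+D\tau+2\eta\Gamma_j.$$
The left side is nonincreasing in $j$, and some $j$ has $\Gamma_j\le k/r$. So the expected error of the ideal run is $\mathbb E[V(f_r)]\le3\gamma/4$.

**The actual run.** Couple the two runs using the same randomness until a decision first differs. We bound the probability that this happens at a given step by evaluating the estimates along the ideal run.

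Given the earlier phases and thresholds, $y$ is uniform and the current set $S$ is the set read by a decision tree on $y$. Apply Lemma 9 to each $\phi_i$ and sum over $i$. Since $\mathbb E[\mathrm{Inf}(f_{j-1})]\le k$,
$$\mathbb E\sum_i\big(A_S\phi_i(y)-I_i(S)\big)^2\le(2\xi/\eta)^2k.$$
By Markov's inequality and Lemma 10, all estimates are within $2\sqrt\xi$ of their ideal values, except with probability $\xi+4\xi k/\eta^2$.

In that case the decisions differ only if $\tau'$ is within $2\sqrt\xi$ of some $I_i(S)$. For large $C$ we have $2\sqrt\xi\le\tau/2$, so only features with $I_i(S)\ge\tau/2$ matter. Their expected number is at most $2k/\tau$. The threshold is fresh, so each contributes probability at most $4\sqrt\xi/\tau$.

Over at most $rN$ steps, the runs therefore differ with probability at most
$$rN\Big(\xi+\frac{4\xi k}{\eta^2}+\frac{8\sqrt\xi\,k}{\tau^2}\Big).$$
Each of $r$, $N$, $1/\eta$ and $1/\tau$ is at most $\mathrm{poly}(k/\gamma)$, so this is at most $\gamma/4$ for large $C$. The expected error of the actual run is at most $\gamma$. ∎

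## 5 Conclusion

The guarantee of [BLT21] depends on adaptivity. Achieving it in one round costs $2^{\tilde\Theta(\sqrt k)}$ queries, and achieving it with polynomially many queries takes $\Omega(\log k)$ rounds. For depth-$k$ trees with $o(\log k)$ stages, the number of rounds needed with polynomially many queries is exactly the number of stages.

**Limitations of our work.** For general models, our upper and lower bounds match only for one round. With two rounds, the logarithm of the query complexity lies between $\tilde\Omega(k^{1/4})$ and $\tilde O(k^{1/2})$ when $d=\mathrm{poly}(k)$. With quasipolynomially many queries, the number of rounds lies between $\Omega(\log k/\log\log k)$ and $O(k)$. Our algorithms, like that of [BLT21], assume uniform binary features.

**Future directions.**

- *Polylogarithmically many rounds.* Can $(\star)$ be achieved with polynomially many queries in $\mathrm{polylog}(k)$ rounds? Our construction spends a constant factor in depth on each round, so a stronger lower bound would need a different mechanism.
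- *Monotone models.* Our hard models rely on parities. Can monotone models be explained with polynomially many queries in a constant number of rounds?
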